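\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Variant of Stone's Dimensionality Reduction Principle\\ for Discounted Batch Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{stone85,stone94} showed that in regression, an $\alpha$-smooth function of $d$ variables that is a sum of $q$-variate components can be learned at the $q$-dimensional rate. We determine what becomes of this principle in batch reinforcement learning (RL) when only $Q^\star$ is assumed to have this form. For every interaction structure, smoothness and discount factor $\gamma$, the minimax sample complexity is $\tilde\Theta(\eps^{-2-k/\alpha})$, with an effective dimension $k$ that depends on $\gamma$. For additive models, $k=\lfloor 2\gamma d/(1+\gamma)\rfloor+1$. Once $\gamma\ge (d-1)/(d+1)$, every such structure is as hard as the unstructured class, and the sample complexity is $\tilde\Theta\big((1-\gamma)^{-2-d/\min(\alpha,2)}\,\eps^{-2-d/\alpha}\big)$.
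\end{abstract}

\vspace*{1em}\noindent
\citet{stone85,stone94} proved that low-order structure lifts the curse of dimensionality in regression: if an $\alpha$-smooth function of $d$ variables is a sum of components with at most $q$ variables each, then order $\eps^{-2-q/\alpha}$ samples give error $\eps$. Guarantees of this type are known in batch RL under Bellman completeness, i.e., when Bellman backups have the assumed structure \citep{fan20,halgryn26}. The optimal rates of \citet{maran24} for unstructured smooth classes also rest on smoothness of the Bellman operator, and \citet{zhao23} obtain $\tilde O(((1-\gamma)\eps)^{-2-d})$ for Lipschitz models. Without completeness, \citet{chenqi22} obtain the $d$-dimensional regression rate for policy evaluation, and \citet{xie21} handle general function classes. Both require a bounded transition density, which excludes deterministic systems on continuous spaces. To our knowledge, this leaves the most basic case open. Suppose that the data cover the whole state-action space, that $Q^\star$ has Stone's form, and that nothing else is assumed. Does the principle survive, and if not, what is the rate?

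We answer both questions, up to one logarithmic factor (Proposition~\ref{prop:main}). The rate is that of regression in an \emph{effective dimension} $k$, which climbs from $q$ to $d$ as $\gamma$ grows. For instance, with $d=10$ and $\gamma=0.9$, a sum of ten univariate functions is as hard to learn as an arbitrary smooth function of ten variables. For long horizons we also find the exact power of $1/(1-\gamma)$.

The lower bound is built on the two-state example of \citet{amortila20}, a discounted version of the construction of \citet{wang21}. There, a state with feature $\gamma$ moves to a state with feature $1$, so the unknown coefficient cancels from the Bellman equation. We apply this cancellation at every state where a smooth perturbation of $Q^\star$ is at most $\gamma$ times its peak. The closest earlier use is by \citet{zanette21}, who hides a spherical cap in this way to obtain an exponential lower bound for linear features. The upper bound uses the classical fact that value iteration tolerates an approximator whose sup-norm expansion is below $1/\gamma$ \citep{gordon95,tsitsiklis96,zanette19}. Least squares need not qualify, and it can diverge on additive classes \citep{wangren21}. Our main observation is that for Stone's classes, the best cancellation and the best approximator solve dual linear programs.

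\paragraph{Setting and effective dimension}
The state space is the torus $\TT^d=(\RR/\ZZ)^d$ with $d\ge2$; the cube is treated later. The action set $\Acal$ is finite with $|\Acal|\ge2$, rewards lie in $[-1,1]$, and the transitions are arbitrary. The learner sees $n$ i.i.d.\ tuples $(X_t,A_t,R_t,X_t')$ with $(X_t,A_t)\sim\mu$. It outputs an estimate of $Q^\star$ or a stationary, possibly randomized, policy.

Let $\Ecal$ be a family of subsets of $[d]$ whose union is $[d]$, and let $q=\max_{S\in\Ecal}|S|$. For $\alpha>0$, define
\[
\Fcal=\Big\{x\mapsto \sum_{S\in\Ecal}f_S(x_S)\;:\;\|f_S\|_{C^\alpha}\le1\text{ for all }S\in\Ecal\Big\}.
\]
With $\ell=\lceil\alpha\rceil-1$, the norm $\|\cdot\|_{C^\alpha}$ is the largest of the sup-norms of the derivatives of order at most $\ell$ and the $(\alpha-\ell)$-H\"older constants of those of order $\ell$. Singletons give the \emph{additive} class, and $\Ecal=\{[d]\}$ gives the whole H\"older ball. An MDP is \emph{realizable} if $Q^\star(\cdot,a)\in\Fcal$ for all $a$. We write $\beta=\min(\alpha,2)$. Constants, including those hidden in $\lesssim$ and in ``$\eps$ small'', depend only on $d$, $\alpha$ and $|\Acal|$. In particular, they do not depend on $\gamma$.

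Let $\Pcal$ be the span of the monomials $\prod_{i\in T}z_i$ for which $T$ is contained in a member of $\Ecal$. Write $\one=(1,\dots,1)$ and $|z|=\sum_iz_i$. For $0\le j\le d$, consider the linear program
\[
\lambda_j=\min\Big\{\max_{z\in\{0,1\}^d,\;|z|\le j}|P(z)|\;:\;P\in\Pcal,\ P(\one)=1\Big\}.
\]
The sequence $\lambda_j$ is nondecreasing and $\lambda_d=1$. A monomial of degree $q$ shows that $\lambda_{q-1}=0$. Also $\lambda_q>0$, since a multilinear polynomial of degree at most $q$ that vanishes at all vertices with $|z|\le q$ is zero. The effective dimension and its slack are
\begin{equation}\label{eq:k}
k=\min\{j:\lambda_j>\gamma\}\in\{q,\dots,d\},\qquad \eta=1-\gamma/\lambda_k\in(0,1).
\end{equation}

For every $\Ecal$, the polynomial $(2|z|-j)/(2d-j)$ gives $\lambda_j\le j/(2d-j)$. For the additive class this is an equality. Indeed, if $P$ is affine and $\bar P_j$ is its average over the vertices with $|z|=j\ge1$, then
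\[
P(\one)=\tfrac dj\,\bar P_j-\big(\tfrac dj-1\big)P(0),
\]
so $1\le(2d/j-1)\lambda_j$. Consequently,
\begin{equation}\label{eq:additive}
k\ \ge\ \Big\lfloor\frac{2\gamma d}{1+\gamma}\Big\rfloor+1\quad\text{for every $\Ecal$, with equality for the additive class.}
\end{equation}
If $\gamma\ge(d-1)/(d+1)$, it follows that $k=d$ and $\eta=1-\gamma$, whatever $\Ecal$ is.

\paragraph{Construction of the hard instances}
We build two MDPs, indexed by $\sigma\in\{\pm1\}$, with the same deterministic transitions. The actions are $\pm1$, and any further actions are copies of $+1$.

Fix a smooth even function $\chi:\RR\to[0,1]$ supported in $[-1,1]$ with $\chi(0)=1$, and let $\psi(u)=(1-|u|^\beta)\chi(u)$. Then $\psi\in C^\alpha$, $0\le\psi\le1$, $\psi(0)=1$, and
\begin{equation}\label{eq:drop}
1-\psi(u)\ge\min(|u|^\beta,1).
\end{equation}
Let $h=(C_0\eps)^{1/\alpha}$ for a large constant $C_0$, with $\eps$ small enough that $h\le1/8$. Place four bumps on the circle by setting $b(u)=\psi(\mathrm{dist}(u,\frac14\ZZ)/h)$. Take $P\in\Pcal$ with $P(\one)=1$; it is chosen below from a finite list that depends only on $d$. Define a feature and a background,
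\[
\varphi(x)=P\big(b(x_1),\dots,b(x_d)\big),\qquad B(x)=c_0\sin(2\pi x_1),
\]
where the constant $c_0\in(0,1/6]$ is such that $\|B\|_{C^\alpha}\le1/2$. Figure~\ref{fig:lower} shows an example. For small $\eps$ we have $\eps\|\varphi\|_\infty\le c_0/2$. The optimal value functions will be
\[
Q_\sigma(x,a)=a\big(B(x)+\sigma\eps\varphi(x)\big),\qquad V_\sigma(x)=\big|B(x)+\sigma\eps\varphi(x)\big|.
\]

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.9]
\fill[gray!25] (0,1.7) rectangle (4,2.3);
\fill[gray!25] (1.7,0) rectangle (2.3,4);
\fill[black!75] (1.7,1.7) rectangle (2.3,2.3);
\draw (0,0) rectangle (4,4);
\draw[<-] (2.3,2.3) -- (4.6,3.3) node[right] {\small two bumps: $\varphi$ reaches $1$, area $O(h^2)$};
\draw[<-] (3.5,2) -- (4.6,2) node[right] {\small one bump: $|\varphi|\le1/3$};
\draw[<-] (3.2,0.8) -- (4.6,0.8) node[right] {\small no bump: $\varphi=-1/3$};
\end{tikzpicture}
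\caption{The additive feature near one peak, for $d=2$ and $P=(2|z|-1)/3$. If $\gamma\ge1/3$, only samples in the dark square carry information.\label{fig:lower}}
\end{figure}

The states $s_0=0$ and $s_\pm=(\pm\frac14,0,\dots,0)$ all have $\varphi=1$. As $P$ is multilinear, its minimum over $[0,1]^d$ is attained at a vertex $z^\star$. Let $J_\pm$ be the segment from $s_\pm$ to $s_\pm+h(\one-z^\star)$. Along each segment, $\varphi$ takes every value in $[\min\varphi,1]$. On $J_\pm$ we have $\pm B\ge c_0/2$, and hence
\begin{equation}\label{eq:segment}
V_\sigma=|B|\pm\sigma\eps\varphi\quad\text{on }J_\pm.
\end{equation}

At $s_0$, every action loops back to $s_0$. For $x\ne s_0$, let $\xi\in\{\pm1\}$ be the sign of $a\varphi(x)$, taken to be $+1$ at zero, and let
\[
v=\min\big(|\varphi(x)|/\gamma,\ 1\big)\in[\min\varphi,1].
\]
The pair $(x,a)$ moves to the first point $x'$ of $J_\xi$ with $\varphi(x')=v$. This point is monotone in $v$, so the transitions are measurable. At every pair, including those at $s_0$, the reward is $\pm1$-valued with mean
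\[
r_\sigma(x,a)=Q_\sigma(x,a)-\gamma V_\sigma(x').
\]
Note that $|r_\sigma|\le3c_0\le1/2$. Three properties make this pair of MDPs hard:

\begin{itemize}
\item \textbf{Realizability:} The bounded function $Q_\sigma$ solves the Bellman optimality equation by the definition of $r_\sigma$, so $Q^\star=Q_\sigma$. Each monomial $\prod_{i\in T}b(x_i)$ is a sum of at most $4^d$ translates of a fixed $C^\alpha$ function rescaled by $h$, so its norm is $\lesssim h^{-\alpha}$. Assign each monomial to a member of $\Ecal$ containing $T$, and assign $B$ to a member containing $1$. Every component of $Q_\sigma(\cdot,a)$ then has norm at most $1/2+O(1/C_0)\le1$.

\item \textbf{Separation:} Since $Q_\sigma(s_0,a)=a\sigma\eps$, an estimate with sup-norm error below $\eps$ reveals $\sigma$. A policy that plays $-\sigma$ at $s_0$ with probability $p$ has value $\eps-2\eps p/(1-\gamma)$ there. So a policy that loses less than $\eps/(1-\gamma)$ at $s_0$ has $p<1/2$ and also reveals $\sigma$.

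\item \textbf{Cancellation:} For $x\neq s_0$, \eqref{eq:segment} and the identity $a\varphi(x)=\xi|\varphi(x)|$ give
\[
r_\sigma(x,a)=aB(x)-\gamma|B(x')|+\sigma\eps\,\xi\,\big(|\varphi(x)|-\gamma\big)_+ .
\]
Thus a sample says nothing about $\sigma$ unless $|\varphi(x)|>\gamma$. The KL divergence between $\pm1$-valued variables with means $r,r'\in[-\frac12,\frac12]$ is at most $\frac43(r-r')^2$. A sample at $x\ne s_0$ therefore contributes at most $6\eps^2(|\varphi(x)|-\gamma)_+^2$, and a sample at $s_0$ contributes a finite amount. Under uniform $\mu$, the divergence between the two laws of the dataset is at most
\[
6n\eps^2D,\qquad\text{where}\quad D=\int_{\TT^d}\big(|\varphi(x)|-\gamma\big)_+^2\,dx .
\]
For any other $\mu$, translate both MDPs by the same uniformly random vector. This preserves realizability, and the expected divergence is again at most $6n\eps^2D$. So some fixed translation obeys the same bound.
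\end{itemize}

If $n\le1/(48\eps^2D)$, Pinsker's inequality bounds the total variation distance by $1/4$. Every guess of $\sigma$ then fails with probability at least $3/8$ in one of the two MDPs. It remains to choose $P$ so that $D$ is small.

For general $\gamma$, let $P$ attain $\lambda_{k-1}$, which is at most $\gamma$. Suppose that fewer than $k$ of the numbers $b(x_i)$ are nonzero. By multilinearity, $\varphi(x)$ is then a convex combination of values of $P$ at vertices with $|z|<k$, so $|\varphi(x)|\le\gamma$. The set $\{b\ne0\}$ has measure at most $8h$, and therefore
\begin{equation}\label{eq:D1}
D\le\|\varphi\|_\infty^2\binom dk(8h)^k\lesssim\eps^{k/\alpha}.
\end{equation}

For $\gamma\ge(d-1)/(d+1)$, take $P(z)=1-\frac2{d+1}\sum_i(1-z_i)$. Now $-\gamma\le\varphi\le1$, so the integrand of $D$ is at most $(1-\gamma)^2$. It vanishes unless
\[
\sum_i\big(1-b(x_i)\big)<\tfrac{d+1}2(1-\gamma)\le1 .
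\]
By \eqref{eq:drop}, this confines every coordinate to within $O(h(1-\gamma)^{1/\beta})$ of $\frac14\ZZ$. Hence
\begin{equation}\label{eq:D2}
D\lesssim(1-\gamma)^{2+d/\beta}\,\eps^{d/\alpha}.
\end{equation}

\paragraph{A matching algorithm}
Now let $\mu$ be uniform. We run fitted Q-iteration with a signed kernel that localizes only $k$ coordinates at a time and has $L^1$ norm below $1/\gamma$.

The first ingredient is the dual of the program for $\lambda_k$. By homogeneity, every $P\in\Pcal$ satisfies $|P(\one)|\le\lambda_k^{-1}\max_{|T|\le k}|P(\one_T)|$, where $\one_T$ is the indicator vector of $T\subseteq[d]$. So $P(\one)$ is a linear functional of $(P(\one_T))_{|T|\le k}$ with norm at most $1/\lambda_k$. The Hahn--Banach theorem gives coefficients $c_T$ with
\[
P(\one)=\sum_{|T|\le k}c_TP(\one_T)\quad\text{for all }P\in\Pcal,\qquad \sum_{|T|\le k}|c_T|\le\frac1{\lambda_k}\le\frac1{\lambda_q}\lesssim1.
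\]
When $k=d$ we take $c_{[d]}=1$ and all other coefficients zero. Fix $f\in\Fcal$ and $x\in\TT^d$. The map $\one_T\mapsto\int f(x_T,y_{T^c})\,dy$ is a sum over $S\in\Ecal$ of functions of the bits indexed by $S$. It therefore agrees with a member of $\Pcal$, and its value at $\one$ is $f(x)$. Hence
\begin{equation}\label{eq:reproduce}
f(x)=\sum_{|T|\le k}c_T\int_{\TT^d}f(x_T,y_{T^c})\,dy .
\end{equation}

The second ingredient replaces the point evaluations in \eqref{eq:reproduce} by local averages. A fixed higher-order kernel would inflate the $L^1$ norm by a constant factor, so we use one that is almost nonnegative. For $\zeta\in(0,1]$, let $\kappa_0$ be the uniform density on $[-\rho,\rho]$, where $\rho=\zeta^{1/\beta}$. Its moments of integer order $1\le m<\alpha$ lie in $[0,\zeta]$: the first one vanishes, and higher ones occur only if $\alpha>2$, in which case $\rho^m\le\rho^2=\zeta$. Let $g$ be the polynomial of degree at most $\ell$ on $[-1,1]$ that has integral zero and these same moments. It solves a linear system with a fixed invertible Gram matrix, so $\|g\|_\infty\lesssim\zeta$. Extend $g$ by zero and put $\kappa=\kappa_0-g$. Since $\rho^\alpha\le\zeta$,
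\begin{equation}\label{eq:kappa}
\begin{gathered}
\int u^m\kappa(u)\,du=\II\{m=0\}\ \ (0\le m\le\ell),\qquad \int|u|^\alpha|\kappa(u)|\,du\lesssim\zeta,\\
\|\kappa\|_1\le1+O(\zeta),\qquad\|\kappa\|_\infty\lesssim\zeta^{-1/\beta}.
\end{gathered}
\end{equation}

Take the bandwidth $h=\eps^{1/\alpha}\le1/4$, let $\zeta=c_1\eta$ for a small constant $c_1$, and define
\[
K_x(y)=\sum_{|T|\le k}c_T\prod_{i\in T}\frac1h\,\kappa\Big(\frac{y_i-x_i}h\Big),
\]
with differences taken in $[-\frac12,\frac12)$. By Taylor's theorem and \eqref{eq:kappa}, integrating one coordinate of $f\in\Fcal$ against the rescaled $\kappa$ differs from evaluating that coordinate at $x_i$ by $O(\zeta h^\alpha)$. We apply this to the coordinates of $T$ one at a time, using $\|\kappa\|_1\lesssim1$, and then use \eqref{eq:reproduce}. This gives
\begin{equation}\label{eq:bias}
\Big|\int K_xf-f(x)\Big|\lesssim\eta\eps\qquad\text{for all }f\in\Fcal,\ x\in\TT^d.
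\end{equation}
Moreover, $\|K_x\|_1\le(1+O(\zeta))^d/\lambda_k\le(1+\eta/4)/\lambda_k$ for small $c_1$. Recalling that $\gamma/\lambda_k=1-\eta$, we get
\begin{equation}\label{eq:norms}
\|K_x\|_1\lesssim1,\qquad\gamma\|K_x\|_1\le1-\tfrac34\eta,\qquad\|K_x\|_\infty\lesssim M:=\eta^{-k/\beta}\eps^{-k/\alpha}.
\end{equation}

Let $G$ be a regular grid with $\lceil(\eta\eps)^{-1/\min(\alpha,1)}\rceil$ points per axis, and let $[x]$ be a grid point nearest to $x$. Then $|f(x)-f([x])|\lesssim\eta\eps$ for $f\in\Fcal$. For $(x,a)\in G\times\Acal$ and a table $Q:G\times\Acal\to\RR$, set
\[
w_t(x,a)=\frac{|\Acal|}n\,\II\{A_t=a\}K_x(X_t),\qquad
(\widehat{\mathcal T}Q)(x,a)=\sum_{t=1}^nw_t(x,a)\Big(R_t+\gamma\max_{a'}Q([X_t'],a')\Big).
\]
The algorithm iterates $Q_{j+1}=\widehat{\mathcal T}Q_j$ from $Q_0=0$ and returns $\widehat Q(x,a)=Q_N([x],a)$, where $N=\lceil(2/\eta)\log(1/\eps)\rceil$.

For the analysis, let $Y_t=R_t+\gamma V^\star(X_t')$. Then $|Y_t|\lesssim1$ and $\EE[Y_t\mid X_t,A_t]=Q^\star(X_t,A_t)$. For fixed $(x,a)$, the sums $\sum_t|w_t|$ and $\sum_tw_tY_t$ have means $\|K_x\|_1$ and $\int K_xQ^\star(\cdot,a)$. By \eqref{eq:norms}, each sum has i.i.d.\ terms of size $O(M/n)$ and total variance $O(M/n)$. Suppose that
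\begin{equation}\label{eq:n}
n\ge CM(\eta\eps)^{-2}L,\qquad L=\log(8|G||\Acal|/\delta),
\end{equation}
for a large constant $C$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all these sums are within $\eta\eps$ of their means. On this event, and for $\eps\le1/4$, the operator has two properties:

\begin{itemize}
\item \textbf{Contraction:} By \eqref{eq:norms}, $\gamma\sum_t|w_t(x,a)|\le1-\frac34\eta+\eta\eps\le1-\eta/2$ for all $(x,a)$. The maximum over actions is nonexpansive, so $\widehat{\mathcal T}$ is a $(1-\eta/2)$-contraction in the sup-norm on \emph{all} tables.

\item \textbf{Accuracy at $Q^\star$:} Rounding the next states moves $(\widehat{\mathcal T}Q^\star)(x,a)$ away from $\sum_tw_tY_t$ by $O(\eta\eps)$. That sum is within $\eta\eps$ of $\int K_xQ^\star(\cdot,a)$. By \eqref{eq:bias} and realizability, the integral is within $O(\eta\eps)$ of $Q^\star(x,a)$. So $\|\widehat{\mathcal T}Q^\star-Q^\star\|_\infty\lesssim\eta\eps$ on $G\times\Acal$.
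\end{itemize}

On the grid it follows that $\|Q_{j+1}-Q^\star\|_\infty\le(1-\eta/2)\|Q_j-Q^\star\|_\infty+O(\eta\eps)$. Hence $\|\widehat Q-Q^\star\|_\infty\lesssim\eps$ on the whole space. The bias bound was applied only to $Q^\star$, which is why completeness is not needed.

With completeness, the same data would give Stone's exponent for every $\gamma$. Use the kernel with $q$ in place of $k$, with $\zeta=1$, and with bandwidth $\tau^{1/\alpha}$. The same bias and variance bounds estimate the backup of a fixed member of $\Fcal^{\Acal}$ to sup-norm error $\tau$ from $\tilde O(\tau^{-2-q/\alpha})$ fresh samples. Replacing each estimate by a member of $\Fcal^\Acal$ within $\tau$ of it and iterating gives error $O(\tau/(1-\gamma))$. The increase from $q$ to $k$ is thus caused by the absence of completeness.

\paragraph{Extension to an unknown data distribution}
Suppose that $\mu$ is unknown but has density at least $\mu_0>0$ with respect to the uniform distribution. Constants may now depend on the known bound $\mu_0$. We show that \eqref{eq:n} still suffices if $k=d$ or $\alpha>q/2$. In the spirit of balancing weights \citep{kallus20}, the learner looks only at $(X_t,A_t)_{t\le n}$. For each $(x,a)\in G\times\Acal$, it picks weights supported on $\{t:A_t=a\}$ that satisfy the convex constraints
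\begin{equation}\label{eq:balance}
\gamma\|w\|_1\le1-\eta/2,\qquad\|w\|_2^2\lesssim M/n,\qquad\sup_{f\in\Fcal}\Big|\sum_tw_tf(X_t)-f(x)\Big|\lesssim\eta\eps .
\end{equation}
Conditionally on $(X_t,A_t)_{t\le n}$, Hoeffding's inequality gives $|\sum_tw_t(Y_t-Q^\star(X_t,A_t))|\lesssim\sqrt{ML/n}\lesssim\eta\eps$ for all $(x,a)$, with probability at least $1-\delta/2$. Contraction and accuracy then follow as before.

To prove that \eqref{eq:balance} is feasible, divide the earlier weights by the density of $\mu$ at $(X_t,A_t)$. The first constraint follows from Bernstein's inequality, which also gives $\|w\|_1\lesssim1$. The second follows from $\|w\|_2^2\le\|w\|_\infty\|w\|_1$. For the third we distinguish the two cases.

If $k=d$, then $K_x$ is a product kernel supported near $x$. Write $f$ as its Taylor polynomial at $x$ plus a remainder of size $O(\|y-x\|^\alpha)$. It suffices to control the finitely many sums $\sum_tw_t(X_t-x)^m$, for multi-indices with $|m|\le\ell$, and $\sum_t|w_t|\|X_t-x\|^\alpha$. By \eqref{eq:kappa} their means are $\II\{m=0\}$ and $O(\eta\eps)$, and Bernstein's inequality bounds their deviations by $O(\eta\eps)$.

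If $\alpha>q/2$, let $Z=\sup_{f\in\Fcal}|\sum_tw_tf(X_t)-\int K_xf|$. We use three standard facts \citep{gine16}. First, the unit ball of $C^\alpha$ in at most $q$ variables has sup-norm metric entropy $O(u^{-q/\alpha})$ at scale $u$, and hence so does $\Fcal$. Second, symmetrization and Dudley's entropy bound give
\[
\EE Z\lesssim\EE\|w\|_2\int_0^{O(1)}u^{-q/(2\alpha)}\,du\lesssim\sqrt{M/n}.
\]
Third, for terms bounded by $U$ with total variance at most $V$, Talagrand's inequality gives $Z\lesssim\EE Z+\sqrt{VL}+UL$ with probability at least $1-e^{-L}$. Here $U,V\lesssim M/n$, so $Z\lesssim\eta\eps$, and \eqref{eq:bias} gives the third constraint. In both cases, a union bound shows that all the programs are feasible with probability at least $1-\delta/2$.

\paragraph{Extensions to other state spaces and to the $L^2$ error}
On the cube $[0,1]^d$ with uniform $\mu$, both bounds hold with the same $k$ and with $\beta=\min(\alpha,1)$. With this $\beta$, the function $\psi$ is $C^\alpha$ on $[0,\infty)$, so we put the peaks at the corners. Take $b(u)=\psi(\min(u,1-u)/h)$, $B=c_0(x_1-x_2)$, $s_0=0$, $s_+=e_1$ and $s_-=e_2$, and let $J_\pm$ point into the cube. For the algorithm, take $\kappa_0$ uniform on $[0,\rho]$ and $g$ supported on $[0,1]$, and reflect $\kappa$ in the coordinates with $x_i>1/2$. Moments need correcting only if $\alpha>1$, and they are then at most $\rho=\zeta$. So \eqref{eq:kappa} still holds, and the rest of both proofs is unchanged.

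On the finite space $[m]^d$ with $m\ge3$ and components bounded by $1$, the class $\Fcal$ consists of factored value functions \citep{koller99}. For uniform $\mu$ and fixed $\gamma$, the sample complexity is $\tilde\Theta(m^k/\eps^2)$, although the class has only $O(m^q)$ parameters. The algorithm uses the one-dimensional kernel $m\,\II\{y_i=x_i\}$, which has no bias and gives $M=m^k$. For the lower bound, let $b$ be the indicator of $\{1,2,3\}$ and let $B=c_0(\II\{x_1=1\}-\II\{x_1=2\})$. Let $s_+,s_-,s_0$ be the constant vectors with entries $1,2,3$. From $x\ne s_0$, move to $s_\pm$ with probability $(1\pm\xi v)/2$, and use the expected next value in $r_\sigma$. The same cancellation occurs, and the informative states, including $s_0$, have mass $O(m^{-k})$.

Finally, the lower bound on the torus is not specific to the sup-norm. We have $\varphi=P(0)$ on a set of measure at least $1-8dh\ge1/2$, so the $L^2$ distance between $Q_+$ and $Q_-$ is at least $\eps|P(0)|$. The polynomial behind \eqref{eq:D2} has $|P(0)|\ge1/3$. For \eqref{eq:D1}, if $\gamma>\lambda_{k-1}$, mixing $P$ with a small weight on the constant $1$ makes $P(0)\ne0$ and keeps $|P|\le\gamma$ at the vertices with $|z|<k$. So, with constants that may depend on $\gamma$, the dimension $k$ also governs the $L^2$ error, except possibly when $\gamma$ equals one of the $\lambda_j$.

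\medskip
We can now state the result on the torus. Part (a) is \eqref{eq:n} with $\eps$ rescaled by a constant, together with the standard bound $2\|\widehat Q-Q^\star\|_\infty/(1-\gamma)$ on the loss of the greedy policy. Parts (b) and (c) follow from \eqref{eq:D1} and \eqref{eq:D2}, with the construction run at $3\eps$.

\begin{proposition}\label{prop:main}
There are $c,C,\eps_0>0$, depending only on $d$, $\alpha$ and $|\Acal|$, such that the following holds for every $\Ecal$, all $\gamma,\delta\in(0,1)$ and all $0<\eps\le\eps_0$. Let $k$ and $\eta$ be as in \eqref{eq:k}, and let $\beta=\min(\alpha,2)$.
\begin{enumerate}
\item[(a)] Suppose that the MDP is realizable, $\mu$ is uniform, and
\[
n\ge C\,\eta^{-2-k/\beta}\,\eps^{-2-k/\alpha}\log\frac1{\eta\eps\delta}.
\]
Then, with probability at least $1-\delta$, the algorithm above returns $\widehat Q$ with $\|\widehat Q-Q^\star\|_\infty\le\eps$, and the greedy policy is $\frac{2\eps}{1-\gamma}$-optimal at every state. For fixed $d$ and $\alpha$, the running time is polynomial in $n$.

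\item[(b)] For any $\mu$ and any $n\le c\,\eps^{-2-k/\alpha}$, no algorithm meets either the value guarantee or the policy guarantee of (a) with probability $2/3$ on all realizable MDPs. This is so even if the transitions are deterministic and known.

\item[(c)] If $\gamma\ge\frac{d-1}{d+1}$, then $k=d$ and $\eta=1-\gamma$, and (b) holds for all $n\le c\,(1-\gamma)^{-2-d/\beta}\,\eps^{-2-d/\alpha}$.
\end{enumerate}
In particular, Stone's exponent is attainable if and only if $\gamma<\lambda_q$. For the additive class, $k=\lfloor2\gamma d/(1+\gamma)\rfloor+1$ by \eqref{eq:additive}, and the condition reads $\gamma<1/(2d-1)$.
\end{proposition}

\paragraph{Final Remark}
Regression offers two classical ways around the curse of dimensionality, low-order structure and high smoothness. At long horizons, realizability alone secures neither. Structure has no effect on the rate once $\gamma\ge(d-1)/(d+1)$. Smoothness keeps improving the power of $\eps$, but a factor of at least $(1-\gamma)^{-d/2}$ remains however large $\alpha$ is. Our bounds leave a logarithmic gap, and the upper bound does not cover an unknown $\mu$ when both $k<d$ and $\alpha\le q/2$. A larger question concerns the dynamics. The hard instances send the whole state space into a null set, so they do not conflict with the positive results for bounded transition densities \citep{chenqi22,xie21}. Many deterministic systems lie between the two extremes. What is the effective dimension when one step can compress volume by at most a fixed factor?

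\end{document}
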